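\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\Div}{div}

\title{Global Strong Convexity in Mean Field Games Forecasting\\ via One Weighted Identity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Klibanov, McGoff and Truong introduced a Carleman weighted functional for the forecasting problem of Mean Field Games with zero Neumann boundary conditions. Their central theorem says that this functional is strongly convex on a Sobolev ball of any fixed radius with prescribed initial data, provided that the Carleman parameter is large and the regularization parameter is not too small. We give a short, self-contained proof of the entire theorem. One weighted identity serves both equations of the system, and the quasi-Carleman estimate of the original proof is not needed. The constant in the convexity estimate becomes explicit.
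\end{abstract}

\section{Introduction}

Mean Field Games (MFGs) go back to Lasry and Lions \cite{LL} and to Huang, Malham\'e and Caines \cite{HMC}. They describe a large population of agents by two parabolic equations, one for a value function $u$ and one for a density $m$. To forecast public sentiments, Klibanov, McGoff and Truong \cite{KMT} proposed to compute $(u,m)$ from its initial values by the convexification method, that is, by minimizing a regularized least squares functional which contains a Carleman Weight Function (CWF). Their convergence analysis is built on \cite[Theorem 5.1]{KMT}. For suitable values of the parameters, that theorem gives strong convexity of the functional on an admissible set of any prescribed size. The purpose of this paper is to simplify its proof.

The main obstacle is that $\Delta u$ enters the equation for $m$. The proof in \cite{KMT}, which is the only one known to us, regards this term as a part of the principal operator and quotes two estimates of Klibanov \cite{K}. The later application to real data \cite{Chen} relies on the same pair. Three separate weighted computations stand behind these estimates:
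\begin{enumerate}
\item A cross term computation for $\partial_t+\Delta$, which bounds $u$.
\item A multiplier identity, which is balanced against the first bound to control $\nabla u$.
\item A different splitting of $m_t-\Delta m+g\Delta u$, in which the coupling term is integrated by parts. The outcome is the ``quasi-Carleman estimate'' for two functions.
\end{enumerate}
We show that the first computation is enough. It produces a square, which is discarded in \cite{K}. For $\partial_t+\Delta$ this square yields bounds for both $\nabla u$ and $\Delta u$, and for $\partial_t-\Delta$ it yields bounds for $m$ and $\nabla m$. The bound for $\Delta u$ has a small coefficient. However, the functional of \cite{KMT} multiplies the second equation by a still smaller one. The coupling can therefore be absorbed along with the lower order terms, and all nonlinear terms are estimated pointwise.

The ingredients have predecessors. Weights depending on time alone are classical in backward uniqueness, see Lees and Protter \cite{LP}. Recovering second derivatives from a retained square is a familiar device in Carleman estimates, see, e.g., \cite{Y}. In stability estimates for MFGs with terminal data, $\Delta u$ was absorbed by Klibanov, Li and Liu \cite[section 4]{KLL} and by Liu and Yamamoto \cite{LY}. The latter work is the closest to ours in spirit. It weights the two equations differently, and it notes that initial data can be treated as well. It uses another CWF, with two large parameters, as well as a multiplier identity and a second application of the Carleman estimate to a rescaled function. Neither of these two works concerns convexity. Finally, our passage from a Carleman estimate to convexity follows the scheme of \cite{BKK,KMT}. Our contribution is to derive all that this scheme requires from one identity, with the CWF and the functional of \cite{KMT} left unchanged.

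Section 2 describes the problem. Section 3 contains the Carleman estimate and its proof. The functional is defined in section 4, and the theorem is stated and proven in section 5. We use only Green's formula, the Sobolev embedding theorem and basic facts about Hilbert spaces. Functions take real values throughout.

\section{Statement of the Problem}

Let $\Omega\subset\mathbb R^n$ be a bounded domain with a piecewise smooth boundary and outward normal $\nu$. As in \cite{KMT}, this is understood to include the validity of Green's formula and of the Sobolev embedding theorem. For $T>0$ and $\gamma\in(0,1)$ put
\[
Q_T=\Omega\times(0,T),\qquad S_T=\partial\Omega\times(0,T),\qquad Q_{\gamma T}=\Omega\times(0,\gamma T).
\]
The operators of the MFG system are
\begin{align}
L_1(u,m)&=u_t+\Delta u-\frac r2|\nabla u|^2+\int_\Omega K(x,y)m(y,t)\,dy,\label{L1}\\
L_2(u,m)&=m_t-\Delta m-\Div(rm\nabla u),\label{L2}
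\end{align}
where, for a given $M>0$,
\begin{equation}\label{coef}
\|r\|_{C^1(\overline Q_T)}\le M,\qquad \|K\|_{L_\infty(\Omega\times\Omega)}\le M.
\end{equation}

\medskip\noindent\textbf{Forecasting Problem.} Given $u_0$ and $m_0$, compute for $t>0$ a solution of $L_1(u,m)=L_2(u,m)=0$ such that
\begin{equation}\label{data}
\partial_\nu u|_{S_T}=\partial_\nu m|_{S_T}=0,\qquad u(x,0)=u_0(x),\quad m(x,0)=m_0(x).
\end{equation}

\section{The Carleman Estimate}

Following \cite{KMT}, fix a number $c$ with
\begin{equation}\label{c}
c>2,\qquad c^2\ge 2(T+c),
\end{equation}
and define, for $\lambda\ge1$, the CWF and the factor $q$ by
\[
\varphi_\lambda(t)=\exp\big[(T-t+c)^\lambda\big],\qquad q=\frac1{\lambda(T+c)^{\lambda-1}}.
\]
We also set
\[
\mu(t)=-\frac{\varphi_\lambda'(t)}{\varphi_\lambda(t)}=\lambda(T-t+c)^{\lambda-1},\qquad
\kappa=\frac{\lambda-1}{T+c},\qquad \theta=\Big(\frac c{T+c}\Big)^{\lambda-1}.
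\]
Thus $q=1/\mu(0)$ and $\theta=q\mu(T)$. Moreover, $\mu\ge\lambda$, $-\mu'=(\lambda-1)\mu/(T-t+c)$, and $q\mu^2(T)=\lambda\big(c^2/(T+c)\big)^{\lambda-1}\ge\lambda$. Hence, on $[0,T]$,
\begin{gather}
\max(1,\kappa)\le\mu\le 1/q,\qquad -\mu'\ge\kappa\mu,\label{mu1}\\
q\mu^2\ge\kappa,\qquad q\mu\ge\theta\ge\kappa q.\label{mu2}
\end{gather}
For a pair $h=(h_1,h_2)$ denote
\begin{align*}
P(h)&=\int_{Q_T}\Big[(h_{1t}+\Delta h_1)^2+q(h_{2t}-\Delta h_2)^2\Big]\varphi_\lambda^2\,dxdt,\\
E(h)&=\int_{Q_T}\Big[\kappa\big(h_1^2+|\nabla h_1|^2+q(\Delta h_1)^2+h_2^2\big)+\theta|\nabla h_2|^2\Big]\varphi_\lambda^2\,dxdt.
\end{align*}

\begin{theorem}\label{thm:carleman}
Assume \eqref{c}. Let $h_1,h_2\in C^2(\overline Q_T)$ vanish at $t=0$ and have zero normal derivatives on $S_T$. Then, for every $\lambda\ge1$,
\begin{equation}\label{carleman}
P(h)\ge\frac15E(h)-e^{2c^\lambda}\int_\Omega|\nabla h_1(x,T)|^2dx.
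\end{equation}
\end{theorem}

\begin{proof}
Let $v$ be $h_1$ or $h_2$, and let $w=\varphi_\lambda v$. Then
\begin{equation}\label{split}
\varphi_\lambda(v_t\pm\Delta v)=w_t+(\mu w\pm\Delta w),
\end{equation}
and Green's formula gives the identity
\[
2\int_\Omega w_t(\mu w\pm\Delta w)\,dx=\frac d{dt}\int_\Omega\big(\mu w^2\mp|\nabla w|^2\big)dx-\mu'\int_\Omega w^2dx.
\]
Square \eqref{split} and integrate over $Q_T$. Using $w(x,0)=0$ and dropping the nonnegative terms $w_t^2$ and $\mu(T)w^2(x,T)$, we get
\begin{equation}\label{basic}
\begin{split}
\int_{Q_T}(v_t\pm\Delta v)^2\varphi_\lambda^2\,dxdt\ge{}&\int_{Q_T}\big[(\mu v\pm\Delta v)^2-\mu'v^2\big]\varphi_\lambda^2\,dxdt\\
&\mp e^{2c^\lambda}\int_\Omega|\nabla v(x,T)|^2dx.
\end{split}
\end{equation}
The remaining estimates are made at a fixed time $t$.

Take $v=h_1$ and the upper sign. Put $G=\mu v^2+(\Delta v)^2/\mu$. By \eqref{mu1} and the inequality $(\Delta v)^2\le2(\mu v+\Delta v)^2+2\mu^2v^2$,
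\[
(\mu v+\Delta v)^2-\mu'v^2\ge\kappa\Big[\frac{(\mu v+\Delta v)^2}{\mu}+\mu v^2\Big]\ge\frac\kappa3\,G.
\]
Also, $v^2+q(\Delta v)^2\le G$ by \eqref{mu1}, and $\int_\Omega|\nabla v|^2dx=-\int_\Omega v\Delta v\,dx\le\frac12\int_\Omega G\,dx$. Therefore
\begin{equation}\label{plus}
\int_\Omega\big[(\mu v+\Delta v)^2-\mu'v^2\big]dx\ge\frac{2\kappa}9\int_\Omega\big[v^2+|\nabla v|^2+q(\Delta v)^2\big]dx.
\end{equation}

Take $v=h_2$ and the lower sign. Now the terminal term in \eqref{basic} is nonnegative, as is $-\mu'v^2$. By Green's formula and \eqref{mu2},
\begin{equation}\label{minus}
q\int_\Omega(\mu v-\Delta v)^2dx\ge\int_\Omega\big(q\mu^2v^2+2q\mu|\nabla v|^2\big)dx\ge\int_\Omega\big(\kappa v^2+\theta|\nabla v|^2\big)dx.
\end{equation}
Insert \eqref{plus} and \eqref{minus} in the two cases of \eqref{basic}, the second one being multiplied by $q$, and add. Since $2/9>1/5$, this proves \eqref{carleman}.
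\end{proof}

\section{The Convexification Functional}

\subsection{The functional}

Let $k_n=\lfloor(n+1)/2\rfloor+4$ and $H=H^{k_n}(Q_T)\times H^{k_n}(Q_T)$. We write $z=(u,m)$ for elements of $H$, and $[\cdot,\cdot]$ and $\|\cdot\|$ for its scalar product and norm. Since $k_n>(n+1)/2+2$, the Sobolev embedding theorem gives
\begin{equation}\label{sob}
\|u\|_{C^2(\overline Q_T)}+\|m\|_{C^2(\overline Q_T)}\le C(Q_T)\|z\|,\qquad z\in H.
\end{equation}
For an arbitrary $R>0$, the admissible set is
\[
B(R)=\{z\in H:\ \|z\|<R,\ z\text{ satisfies \eqref{data}}\}.
\]
As is implicit in \cite{KMT}, the data are such that $B(R)$ is not empty. Let $H_0\subset H$ be the closed subspace of pairs satisfying \eqref{data} with zero initial values. This is the space $H^{k_n}_{2,0,0}(Q_T)$ of \cite{KMT}. The closed convex set $\overline{B(R)}$ lies in a translate of $H_0$, so derivatives on it are taken along $H_0$ and are represented by elements of $H_0$. We also use the norm
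\[
\|v\|^2_{H^{1,0}(Q_{\gamma T})}=\int_{Q_{\gamma T}}\big(v^2+|\nabla v|^2\big)dxdt.
\]
Given $a>1$, $d>0$ and $\alpha\in(0,1)$, the functional of \cite{KMT} is
\begin{equation}\label{J}
J_{\lambda,\alpha}(z)=e^{-2ac^\lambda}\int_{Q_T}\big[L_1(z)^2+qd\,L_2(z)^2\big]\varphi_\lambda^2\,dxdt+\alpha\|z\|^2.
\end{equation}

\subsection{Why the coupling acts as a lower order term}

When $z$ receives an increment $h$, the coupling adds to the Taylor remainder of \eqref{J} an error of the size $q(\Delta h_1)^2$, because $L_2^2$ carries the factor $q$. Theorem \ref{thm:carleman} controls $\kappa q(\Delta h_1)^2$, and $\kappa\to\infty$ as $\lambda\to\infty$. The other errors behave in the same way. Precisely, since $\theta\ge\kappa q$, for $\lambda>1$ we have
\begin{equation}\label{low}
\int_{Q_T}\Big[|\nabla h_1|^2+q(\Delta h_1)^2+h_2^2+q|\nabla h_2|^2\Big]\varphi_\lambda^2\,dxdt\le\frac{E(h)}\kappa.
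\end{equation}

\section{The Global Strong Convexity Property}

The following is \cite[Theorem 5.1]{KMT}, with the value $\min(1,d)/20$ in place of the unspecified constant $C_3(M,R,c,d,Q_T)$.

\begin{theorem}\label{thm:main}
Assume \eqref{coef} and \eqref{c}. Let $a>1$, $d>0$, $\gamma\in(0,1)$, and let $B(R)$ and $J_{\lambda,\alpha}$ be as in section 4. Then:

1. For all $\lambda\ge1$ and $\alpha\in(0,1)$, the functional $J_{\lambda,\alpha}$ has a Fr\'echet derivative $J'_{\lambda,\alpha}(z)\in H_0$ at every $z\in\overline{B(R)}$. With a number $D=D(R,\lambda,c,a,d,M,\alpha,Q_T)$,
\begin{equation}\label{lip}
\|J'_{\lambda,\alpha}(z_1)-J'_{\lambda,\alpha}(z_2)\|\le D\|z_1-z_2\|,\qquad z_1,z_2\in\overline{B(R)}.
\end{equation}

2. There is a number $\lambda_1=\lambda_1(M,R,c,a,d,Q_T)\ge1$ with the following property. If
\begin{equation}\label{par}
\lambda\ge\lambda_1,\qquad \alpha\in\big[2e^{-(a-1)c^\lambda},1\big),
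\end{equation}
then all $z_1=(u_1,m_1)$ and $z_2=(u_2,m_2)$ in $\overline{B(R)}$ satisfy
\begin{equation}\label{convex}
\begin{split}
&J_{\lambda,\alpha}(z_2)-J_{\lambda,\alpha}(z_1)-[J'_{\lambda,\alpha}(z_1),z_2-z_1]\\
&\quad\ge\frac{\min(1,d)}{20}\,e^{-2ac^\lambda}\Big(\frac c{T+c}\Big)^{\lambda}\exp\big[2(T(1-\gamma)+c)^\lambda\big]\\
&\qquad\times\Big(\|u_2-u_1\|^2_{H^{1,0}(Q_{\gamma T})}+\|m_2-m_1\|^2_{H^{1,0}(Q_{\gamma T})}\Big)+\frac\alpha2\|z_2-z_1\|^2.
\end{split}
\end{equation}

3. Under \eqref{par}, $J_{\lambda,\alpha}$ has exactly one minimizer $z_{\min}$ on $\overline{B(R)}$, and
\begin{equation}\label{vi}
[J'_{\lambda,\alpha}(z_{\min}),z_{\min}-z]\le0,\qquad z\in\overline{B(R)}.
\end{equation}
\end{theorem}

\begin{proof}
Write $J=J_{\lambda,\alpha}$ and $d_0=\min(1,d)$.

\medskip\noindent\textbf{Step 1.} The derivative.

Each $L_i:H\to L_2(Q_T)$ is the sum of a linear map and a quadratic map $N_i$, where
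\[
N_1(u,m)=-\frac r2|\nabla u|^2,\qquad N_2(u,m)=-\Div(rm\nabla u).
\]
By \eqref{coef} and \eqref{sob}, the linear maps and the bilinear maps defining $N_i$ are bounded in terms of $M$ and $Q_T$. Thus $J$ is a continuous polynomial of degree at most four on $H$. In particular, it is smooth, and its second derivative is bounded on the ball $\|z\|\le R$ by a number $D$ with the stated dependence. The element $J'(z)$ is the orthogonal projection of the gradient of $J$ onto $H_0$, and \eqref{lip} follows.

\medskip\noindent\textbf{Step 2.} The Taylor remainder.

Let $z_1,z_2\in\overline{B(R)}$ and $h=(h_1,h_2)=z_2-z_1\in H_0$. Put
\[
\delta_i=L_i(z_2)-L_i(z_1)=L_i'(z_1)h+N_i(h).
\]
The Taylor remainder of $L_i^2$ is
\[
\rho_i=L_i(z_2)^2-L_i(z_1)^2-2L_i(z_1)L_i'(z_1)h=\delta_i^2+2L_i(z_1)N_i(h),
\]
so that
\begin{equation}\label{rem}
J(z_2)-J(z_1)-[J'(z_1),h]=e^{-2ac^\lambda}I+\alpha\|h\|^2,\qquad I=\int_{Q_T}(\rho_1+qd\rho_2)\varphi_\lambda^2\,dxdt.
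\end{equation}
By \eqref{L1} and \eqref{L2}, $\delta_1=h_{1t}+\Delta h_1+f_1$ and $\delta_2=h_{2t}-\Delta h_2+f_2$, where
\[
f_1=-\frac r2\nabla(u_1+u_2)\cdot\nabla h_1+\int_\Omega K(x,y)h_2(y,t)\,dy,\qquad f_2=-\Div(rm_2\nabla h_1+rh_2\nabla u_1).
\]
By \eqref{coef} and \eqref{sob}, the functions $r$, $\nabla r$, $K$, $L_i(z_1)$ and the derivatives of $u_j,m_j$ of order at most two are bounded in terms of $M,R,Q_T$. Expanding the divergences, we obtain pointwise, with $C=C(M,R,Q_T)$,
\begin{align*}
f_1^2+2|L_1(z_1)N_1(h)|&\le C\Big(|\nabla h_1|^2+\int_\Omega h_2^2(y,t)\,dy\Big),\\
f_2^2+2|L_2(z_1)N_2(h)|&\le C\big(|\nabla h_1|^2+(\Delta h_1)^2+h_2^2+|\nabla h_2|^2\big).
\end{align*}
Apply the inequality $(s+f)^2\ge s^2/2-f^2$ to $\delta_1$ and $\delta_2$, and integrate. The nonlocal term contributes $|\Omega|\int_{Q_T}h_2^2\varphi_\lambda^2\,dxdt$, because $\varphi_\lambda$ does not depend on $x$. Hence $q\le1$ and \eqref{low} give, for $\lambda>1$,
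\begin{equation}\label{I}
I\ge\frac{d_0}2P(h)-\frac{C_1}\kappa E(h),\qquad C_1=C_1(M,R,d,Q_T).
\end{equation}

\medskip\noindent\textbf{Step 3.} The convexity estimate.

By \eqref{sob}, Theorem \ref{thm:carleman} applies to $h$, and $\int_\Omega|\nabla h_1(x,T)|^2dx\le C_2\|h\|^2$ with $C_2=C_2(Q_T)$. Choose $\lambda_1$ so that
\[
\kappa\ge\max(1,20C_1/d_0)\quad\text{and}\quad e^{(a-1)c^\lambda}\ge C_2\qquad\text{for all }\lambda\ge\lambda_1.
\]
Assume \eqref{par}. Then \eqref{I} and \eqref{carleman} yield
\[
I\ge\frac{d_0}{20}E(h)-C_2e^{2c^\lambda}\|h\|^2.
\]
Since $C_2e^{-2(a-1)c^\lambda}\le e^{-(a-1)c^\lambda}\le\alpha/2$, it follows from \eqref{rem} that
\[
J(z_2)-J(z_1)-[J'(z_1),h]\ge\frac{d_0}{20}e^{-2ac^\lambda}E(h)+\frac\alpha2\|h\|^2.
\]
Finally, $\kappa\ge1\ge\theta\ge(c/(T+c))^\lambda$ and $\varphi_\lambda$ decreases, so
\[
E(h)\ge\Big(\frac c{T+c}\Big)^\lambda\varphi_\lambda^2(\gamma T)\Big(\|h_1\|^2_{H^{1,0}(Q_{\gamma T})}+\|h_2\|^2_{H^{1,0}(Q_{\gamma T})}\Big).
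\]
As $\varphi_\lambda^2(\gamma T)=\exp[2(T(1-\gamma)+c)^\lambda]$, this proves \eqref{convex}.

\medskip\noindent\textbf{Step 4.} The minimizer.

The set $\overline{B(R)}$ is bounded, closed and convex. Hence some minimizing sequence $z^{(j)}$ converges weakly to a point $z_{\min}\in\overline{B(R)}$. By \eqref{convex},
\[
J(z^{(j)})\ge J(z_{\min})+[J'(z_{\min}),z^{(j)}-z_{\min}]\longrightarrow J(z_{\min}),
\]
so $z_{\min}$ is a minimizer. For $z\in\overline{B(R)}$, the derivative of $J$ at $z_{\min}$ along the segment toward $z$ is nonnegative, which is \eqref{vi}. Together, \eqref{vi} and \eqref{convex} give $J(z)\ge J(z_{\min})+\frac\alpha2\|z-z_{\min}\|^2$, and uniqueness follows.
\end{proof}

\begin{remark}
1. The remainder $\rho_2$ contains the product $-2rL_2(z_1)h_2\Delta h_1$, which is not treated explicitly in Step 4 of the proof in \cite{KMT}. Here it needs no separate argument, since $E(h)$ includes $(\Delta h_1)^2$.

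2. We used the embedding of $H^{k_n}(Q_T)$ only into $C^2(\overline Q_T)$, and we used \eqref{c} only through $c>1$ and $c^2\ge T+c$. Theorem \ref{thm:main} therefore holds under this weaker condition on $c$, and also with $k_n-1$ in place of $k_n$.
\end{remark}

\end{document}
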